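\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\spec}{\mathrm{sp}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\bA}{\bar{A}}

\title{A Telescoping Proof for Greedy Convex Minimization\\ with a Low-Rank Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Shalev-Shwartz, Gonen and Shamir on their greedy low-rank algorithm GECO, with the original constant. Earlier proofs derive a quadratic recurrence for the error and solve it with a separate lemma. Ours compares each iteration with a step whose length is fixed in advance, and adds up the resulting linear inequalities. We also examine the variant with replacement steps, for which both the original proof and ours need the iterate to be re-optimized after a replacement. We show that without this re-optimization the theorem is false as stated, but true with a larger constant.
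\end{abstract}

\section{Introduction}

Let $R:\reals^{m\times n}\to\reals$ be convex and smooth, and consider the problem
\[
\min_{A:\,\rank(A)\le r} R(A)~.
\]
The GECO algorithm of \citet{SGS11} builds an approximate solution one rank-one component at a time. Their main theorem says that its output $A$ satisfies
\begin{equation}\label{eqn:main}
R(A)-R(\bA)~\le~\frac{2\beta\,\|\bA\|_\tr^2}{(1-\tau)^2\,(r+1)}
\qquad\text{for every matrix }\bA~.
\end{equation}
Here $\beta$ measures the smoothness of $R$, $\tau$ is the tolerance of the singular vector computation, and $\|\bA\|_\tr$ is the sum of the singular values of $\bA$.

This paper gives a simpler proof of \eqref{eqn:main}. An iteration of GECO is at least as good as a step of any length along the new component, so the analysis may choose the length. The customary choice maximizes the guaranteed progress. That length depends on the current iterate, and this dependence makes the rest of the argument nonlinear. We use instead the length $2s/(k+1)$ at iteration $k$, where $s=\|\bA\|_\tr/(1-\tau)$. If $\delta_k$ is the error relative to $\bA$ after $k$ iterations, this shows that $k(k+1)\delta_k$ grows by at most $2\beta s^2$ per iteration. It starts at zero, and \eqref{eqn:main} follows. The complete proof, in Appendix~\ref{sec:proofMain}, consists of three displayed lines and a summation.

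The original theorem is also asserted for four variants of GECO, and our proof covers them. One of them, which uses replacement steps, needs a proviso that the original proof uses tacitly: the iterate must be re-optimized after a replacement. Two supplementary results, which the main proof does not use, show that the proviso cannot be dropped and that dropping it costs at most a factor of $8$.

\subsection{Related work}

The original proof represents a matrix by a vector indexed by all pairs of unit vectors. A lemma about the supports of such vectors \citep[Lemma~3]{SGS11} gives
\begin{equation}\label{eqn:quadratic}
\delta_k~\le~\delta_{k-1}-\frac{\delta_{k-1}^2}{2\beta s^2}
\qquad\text{when }\delta_{k-1}>0~,
\end{equation}
and Lemma~B.2 of \citet{SSZ10} converts this into a rate.

The shortest arguments that we know come from greedy approximation in Banach spaces; see \citet[Section~2]{Tem12} and especially \citet[Theorems~3.1 and~4.1]{GP15}. They already avoid the bookkeeping of supports, and our first inequality, \eqref{eqn:gap}, is theirs. The two properties of the iterates that we use were singled out by \citet{DT20} as error reduction and biorthogonality. The proofs of Temlyakov and of Gao and Petrova still pass through a recurrence like \eqref{eqn:quadratic} and a sequence lemma in the style of \citet{DT96}. Even when specialized to GECO, that route has four steps that ours does not. First, it optimizes the step length. Second, it squares a lower bound on the gradient, so nonpositive errors must be set aside by a monotonicity argument; they do occur, as $\bA$ is arbitrary. Third, it solves \eqref{eqn:quadratic}, by induction or by taking reciprocals. Finally, it needs a bound on the initial error to reach the denominator $r+1$. In our proof the signs of the errors play no role, and the initial error has coefficient zero.

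Step lengths fixed in advance, and the weighted sums that go with them, are borrowed from the analysis of the Frank--Wolfe method \citep{FW56,DH78,Jag13,FG16}. They also appear for relaxed greedy algorithms \citep{BCDD08} and for norm-penalized problems \citep{YZS14}. Those methods shrink the current iterate at each step. \citet{LKTJ17} carry the Frank--Wolfe analysis over to matching pursuit, but their bound involves the atomic norms of all the iterates, and the later bound of \citet{Loc18} involves the radius of a level set. Neither gives \eqref{eqn:main}. Our observation is that the Frank--Wolfe summation applies to GECO with no shrinking at all, because the gradient is orthogonal to the iterate. The size of the iterate then never enters. Thus the ingredients of the main proof are known, and our contribution is to combine them so that the nonlinear part of the argument disappears.

A different line of work compares GECO with low-rank matrices under restricted strong convexity \citep{KEDN17,AS21}. No such assumption is made in \eqref{eqn:main}.

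\section{The GECO algorithm}

Throughout, $R$ is convex and differentiable. We write $\inner{X,Y}=\sum_{i,j}X_{ij}Y_{ij}$, and $\|G\|_\spec$ for the maximum of $p^TGq$ over unit vectors $p,q$. For $\tau\in[0,1)$, the procedure $\mathrm{ApproxSV}(G,\tau)$ returns unit vectors $u,v$ with
\begin{equation}\label{eqn:oracle}
u^TGv~\ge~(1-\tau)\,\|G\|_\spec~.
\end{equation}
GECO keeps its iterate in the form $UV^T$. It starts with empty $U$ and $V$, that is, with the zero matrix, and repeats the following $r\ge1$ times.
\begin{enumerate}
\item \emph{Select.} Compute $(u,v)=\mathrm{ApproxSV}(\nabla R(UV^T),\tau)$. Append $u$ to $U$ and $v$ to $V$ as new columns.
\item \emph{Fit.} Find a square matrix $B$ that minimizes $R(UBV^T)$.
\item \emph{Factor.} Take an SVD $B=PDQ^T$ and replace $U,V$ by $UPD,VQ$.
\end{enumerate}
As in the original paper, the minima that the algorithm asks for are assumed to be attained.

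Let $A_{k-1}$ be the iterate at the start of iteration $k$, let $(u_k,v_k)$ be the pair returned by ApproxSV there, and let $A_r$ be the output. The Fit step minimizes $R$ over a linear space, and this has two consequences. The space contains the old iterate and the new component, so
\begin{equation}\label{eqn:descent}
R(A_k)~\le~R(A_{k-1}-\eta\,u_kv_k^T)\qquad\text{for all }\eta\in\reals~.
\end{equation}
It also contains every multiple of the new iterate, so the derivative of $t\mapsto R(tA_k)$ vanishes at $t=1$:
\begin{equation}\label{eqn:orth}
\inner{\nabla R(A_k),A_k}=0~.
\end{equation}
This identity holds for $A_0=0$ as well.

\subsection{Variants of GECO}\label{sec:variants}

We check \eqref{eqn:descent} and \eqref{eqn:orth} for the four variants of \citet{SGS11}, which may be combined.

\paragraph{Other directions.}
Another pair may be appended in place of $(u_k,v_k)$ if it leads to an objective value at least as small. This preserves \eqref{eqn:descent}, and the Fit step still gives \eqref{eqn:orth}.

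\paragraph{Replacement steps.}
Between iterations, a component may be exchanged for another if this lowers $R$. The suggested procedure appends a candidate pair, performs the Fit step, and deletes the component belonging to the smallest singular value of $B$. The result is accepted if it improves on the previous iterate. Since replacements only lower $R(A_k)$, they preserve \eqref{eqn:descent}. The deletion, however, can destroy \eqref{eqn:orth}. We call a replacement \emph{refitted} if it is followed by a Fit step on the remaining columns, or merely by minimizing $R$ over the multiples of the iterate. Either restores \eqref{eqn:orth}. The original proof needs at least this much, since its Lemma~3 assumes that the iterate is optimal over its support.

\paragraph{Regularization.}
A convex regularizer is counted as part of $R$. Orthonormalizing the columns of $U$ and $V$ does not change the space searched in the Fit step.

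\paragraph{Diagonal $B$.}
The matrices $UBV^T$ with $B$ diagonal still form a linear space that contains the old iterate and the new component.

\section{Analysis}

We state the guarantee for GECO first, and then the two results on replacement steps. The proofs are in Appendix~\ref{sec:proofs}. The smoothness assumption is the original one, written in terms of matrices.

\begin{definition}[smoothness]
For $\beta>0$, the function $R$ is $\beta$-smooth if for every matrix $X$, all unit vectors $u,v$ and all $\eta\in\reals$,
\[
R(X+\eta\,uv^T)~\le~R(X)+\eta\,u^T\nabla R(X)\,v+\frac{\beta\eta^2}{2}~.
\]
\end{definition}

\begin{theorem}[{\citealp[Theorem~1]{SGS11}}]\label{thm:main}
Let $R$ be convex and $\beta$-smooth, and let $\epsilon>0$. Run GECO with rank constraint $r$ and tolerance $\tau\in[0,1)$, possibly using the variants of Section~\ref{sec:variants}, with any replacements refitted. Then the output $A$ satisfies $R(A)\le R(\bA)+\epsilon$ whenever
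\[
\|\bA\|_\tr^2~\le~\frac{\epsilon\,(r+1)(1-\tau)^2}{2\beta}~.
\]
\end{theorem}

The original statement does not mention refitting. The next theorem shows that no proof can do without it. The example uses the freedom that the algorithm leaves in breaking ties and in choosing the candidates for replacement.

\begin{theorem}\label{thm:example}
There are a convex $\frac54$-smooth function $R$, a matrix $\bA$, and a run of GECO with $\tau=0$ that violate \eqref{eqn:main}. The run makes at most two replacements between consecutive iterations, by the suggested procedure and without refitting.
\end{theorem}

Only the constant is at stake, however.

\begin{theorem}\label{thm:norefit}
In the setting of Theorem~\ref{thm:main}, allow replacements that are not refitted. Then, for every matrix $\bA$,
\[
R(A)-R(\bA)~\le~\frac{16\beta\,\|\bA\|_\tr^2}{(1-\tau)^2\,(r+1)}~.
\]
\end{theorem}

\section{Discussion}

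The guarantee for GECO is a weighted sum of its hypotheses: convexity, smoothness, and \eqref{eqn:oracle}--\eqref{eqn:orth}, each used once per iteration, together with the duality of the trace and spectral norms. The applications of \citet{SGS11} to matrix completion and robust low-rank approximation rely only on the statement of Theorem~\ref{thm:main}, so the new proof can be substituted there. For replacements without refitting, we have not determined the best constant, nor whether some particular rule for choosing candidates retains the constant $2$.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofMain}

Put $s=\|\bA\|_\tr/(1-\tau)$ and $\delta_k=R(A_k)-R(\bA)$. Fix $k\in\{1,\dots,r\}$ and let $G=\nabla R(A_{k-1})$. Using in turn convexity, \eqref{eqn:orth}, the SVD of $\bA$, and \eqref{eqn:oracle},
\begin{equation}\label{eqn:gap}
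\delta_{k-1}\le\inner{G,A_{k-1}-\bA}=-\inner{G,\bA}
\le\|\bA\|_\tr\|G\|_\spec\le s\,u_k^TGv_k~.
\end{equation}
Take $\eta=2s/(k+1)$ in \eqref{eqn:descent}. Smoothness and \eqref{eqn:gap} give
\[
\delta_k~\le~\delta_{k-1}-\frac{2s\,u_k^TGv_k}{k+1}+\frac{2\beta s^2}{(k+1)^2}
~\le~\frac{k-1}{k+1}\,\delta_{k-1}+\frac{2\beta s^2}{(k+1)^2}~.
\]
Multiplying by $k(k+1)$, we get
\begin{equation}\label{eqn:telescope}
k(k+1)\,\delta_k-(k-1)k\,\delta_{k-1}~\le~2\beta s^2~.
\end{equation}
The sum over $k=1,\dots,r$ is $r(r+1)\delta_r\le2\beta s^2r$. Hence $\delta_r\le 2\beta s^2/(r+1)\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:example}}

\paragraph{The function.}
Let $r=M=1000$ and $\rho_k=3/(k+59)$, so that $\rho_k\le\rho_1=1/20$. For $2\le k\le r$ put
\[
g_k=\frac{\rho_{k-1}}2~,\qquad
d_k=\rho_{k-1}-\rho_k=\frac{\rho_{k-1}^2}{3+\rho_{k-1}}~,\qquad
b_k=\sqrt{\frac{d_k}{1-g_k}}~.
\]
Then $b_k<1$ and $g_k>1/M$. We also have
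\begin{equation}\label{eqn:slack}
d_k(1-g_k)>g_k^2~,
\end{equation}
since this is equivalent to $\rho_{k-1}<1/3$.

Take $m=n=2r+1$ and write the diagonal entries of $A$ as
\[
x,\quad w,\quad Mz_1,\dots,Mz_r,\quad y_2,\dots,y_r~.
\]
With $t_+=\max\{t,0\}$, define
\[
R(A)=\frac12\Big(x+w+\sum_{k=1}^r z_k-1\Big)^2+\frac{w^2}{8}
+\frac12\sum_{k=2}^r(b_kz_k-y_k)_+^2+\sum_{k=1}^r\rho_kz_k~.
\]
Apart from its last, linear term, this is $\Phi(\sum_iA_{ii}\ell_i)$ for vectors $\ell_i\in\reals^{r+1}$ with $\|\ell_i\|^2\le5/4$, where
\[
\Phi(t)=\tfrac12(t_0-1)^2+\tfrac12t_1^2+\tfrac12\textstyle\sum_{k=2}^r(t_k)_+^2
\]
is convex and has a $1$-Lipschitz gradient. Unit vectors satisfy $\sum_i|u_iv_i|\le1$, so $R$ is convex and $\frac54$-smooth. Let $\bA$ have $x=1$ and all other entries zero. Then $\|\bA\|_\tr=1$ and $R(\bA)=0$.

\paragraph{Conventions for the run.}
All gradients are diagonal, so ApproxSV may select any diagonal position where the gradient is largest in absolute value. Our candidates for replacement are diagonal positions too. Since $R$ ignores off-diagonal entries, we may always choose a diagonal minimizer $B$ and take $P,Q$ to be signed permutations. The Factor step stores the current entries in $U$. Hence the singular value of $B$ at an old position is the absolute ratio of the fitted entry to the previous one. At the new position it is the absolute value of the fitted entry.

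\paragraph{The first iteration.}
At $A=0$ the gradient is $-1$ at $x$ and $w$, and smaller in absolute value elsewhere. Select $w$. The fit gives $w=4/5$ and $R=1/10$. Now attempt a replacement with candidate $z_1$. The fit gives $w=1/5$ and $z_1=3/4$, so the singular values of $B$ are $1/4$ and $3M/4$. Thus $w$ is deleted. The objective becomes $1/32+3/80<1/10$, and the replacement is accepted.

\paragraph{The later iterations.}
Let $2\le k\le r$, and suppose that the positions in use are $z_{k-1}\ge3/4$ and $y_2=\dots=y_{k-1}=1$. We have just arranged this for $k=2$. Abbreviate $\rho_{k-1},g_k,d_k,b_k$ to $\rho,g,d,b$. The current objective is at least $\min_z\{\frac12(z-1)^2+\rho z\}=\rho-\rho^2/2$.

Attempt a replacement with candidate $z_k$. In terms of $p=z_{k-1}+z_k$, the function to be fitted is
\[
\tfrac12(p-1)^2+\rho p-dz_k+\tfrac12b^2(z_k)_+^2~,
\]
plus the nonnegative terms involving $y_2,\dots,y_{k-1}$. The displayed part is minimized at $p=1-\rho$ and $z_k=d/b^2=1-g$, so that $z_{k-1}=-g$. The other terms vanish if we keep $y_2=\dots=y_{k-1}=1$. The singular values of $B$ are then at most $4g/3<1$ at $z_{k-1}$, equal to $1$ at each $y_j$, and $M(1-g)>1$ at $z_k$. So $z_{k-1}$ is deleted, and the objective becomes
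\[
\rho-\tfrac12\rho^2+\tfrac12\big(g^2-d(1-g)\big)~.
\]
By \eqref{eqn:slack}, the replacement is accepted.

The gradient is now $-g$ at $x$ and $w$, at most $1/M<g$ in absolute value at each entry $Mz_j$, and zero at $y_j$ for $j\ne k$. At $y_k$ it is $-\sqrt{d(1-g)}$. By \eqref{eqn:slack} again, iteration $k$ selects $y_k$. A minimizer for its Fit step is $z_k=1-\rho_k\ge3/4$ and $y_2=\dots=y_k=1$, with objective $\rho_k-\rho_k^2/2$. This is the situation assumed above, with $k+1$ in place of $k$.

After iteration $r$ we therefore have
\[
R(A)-R(\bA)=\rho_r-\frac{\rho_r^2}{2}>0.0028>\frac{5/2}{1001}
=\frac{2\beta\|\bA\|_\tr^2}{r+1}~,
\]
which violates \eqref{eqn:main}. \qed

\subsection{Proof of Theorem~\ref{thm:norefit}}

We first extend smoothness to all directions. If $Z\ne0$ has the SVD $\sum_i\sigma_ip_iq_i^T$, then $X+Z$ is the average of the matrices $X+\|Z\|_\tr\,p_iq_i^T$ with weights $\sigma_i/\|Z\|_\tr$. Convexity and smoothness give
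\begin{equation}\label{eqn:traceSmooth}
R(X+Z)~\le~R(X)+\inner{\nabla R(X),Z}+\tfrac12\beta\|Z\|_\tr^2~,
\end{equation}
which is also true for $Z=0$.

Keep the notation of Appendix~\ref{sec:proofMain}, and let $\theta>0$. The space searched in the Fit step of iteration $k$ contains
\[
\frac{A_{k-1}}{1+\theta}=\frac{1}{1+\theta}\,(A_{k-1}-\theta\bA)+\frac{\theta}{1+\theta}\,\bA~,
\]
and subsequent replacements only lower $R$. So convexity, \eqref{eqn:traceSmooth} and $\|\bA\|_\tr\le s$ yield
\[
(1+\theta)\,\delta_k~\le~\delta_{k-1}-\theta\inner{G,\bA}+\tfrac12\beta\theta^2s^2~.
\]
On the other hand, \eqref{eqn:descent} with $\eta=\theta s$ and smoothness yield
\[
\delta_k~\le~\delta_{k-1}-\theta s\,u_k^TGv_k+\tfrac12\beta\theta^2s^2~.
\]
The bound $-\inner{G,\bA}\le s\,u_k^TGv_k$ in \eqref{eqn:gap} does not depend on \eqref{eqn:orth}. Adding the last two displays therefore gives
\[
(2+\theta)\,\delta_k~\le~2\delta_{k-1}+\beta\theta^2s^2~.
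\]
For $k\ge2$, take $\theta=4/(k-1)$ and multiply by $k(k-1)/2$. Since $8k/(k-1)\le16$,
\[
k(k+1)\,\delta_k-(k-1)k\,\delta_{k-1}~\le~16\beta s^2~.
\]
For $k=1$ this follows from \eqref{eqn:telescope}, because $A_0=0$ satisfies \eqref{eqn:orth}. Summing over $k=1,\dots,r$ gives $\delta_r\le16\beta s^2/(r+1)$. \qed

\end{document}
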